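# On the existence for all boundary data in nonconvex problems of the calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which superlinear Lagrangians, not necessarily convex in the velocity, have a minimizer for all boundary data. For scalar problems with a continuous subanalytic Lagrangian, in particular a real analytic one, we give a necessary and sufficient condition with no genericity assumption. For polynomials this condition is semialgebraic and decidable. No semialgebraic criterion exists for polynomials of degree at most $d$ in dimension $n$ if $n\ge2$ and $d\ge6$. For sufficiently large $n$ and $d$ the property is complete coanalytic, hence not Borel, and it is undecidable.

Mathematics Subject Classification numbers: 49J05, 49J45, 03E15, 03D35

## 1 Introduction

This paper concerns the problem

$$J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt\to\inf,\qquad x(a)=A,\quad x(b)=B, \tag{1}$$

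over absolutely continuous curves in $\mathbb R^n$. The Lagrangian is continuous and superlinear: for every $M$ there is $C_M$ such that

$$L(t,x,u)\ge M|u|-C_M\quad\text{for all }(t,x,u). \tag{2}$$

We call $L$ *universally solvable* if (1) has a solution for all $a<b$ and all $A,B$. By Tonelli's theorem, convexity in $u$ is sufficient. Many other sufficient conditions are known, such as concavity in the state for Lagrangians of sum type [6], and the conditions of [3, 5, 10] for scalar problems.

Our starting point is the paper of Smirnov [22]. He treats autonomous scalar Lagrangians whose supporting lines touch the graph at no more than two points, both nondegenerate. He compares a solution of the convexified problem with a curve that switches once between the two contact velocities. A second order expansion gives a sufficient condition for universal solvability. When that condition fails, a third order expansion handles certain sums and products, but is inconclusive for general $L$. This raises the question whether such tests can be completed to an exact criterion.

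For $n=1$, following Ekeland's study of discontinuous Hamiltonian fields [9], Raymond [19] obtained a necessary and sufficient condition under additional hypotheses of generic type. Our first theorem gives a criterion for every continuous subanalytic scalar Lagrangian satisfying (2). The number of contact points and their degeneracy are arbitrary. What decides existence is the way in which the expression in Smirnov's condition changes sign.

The other two theorems show that the vector problem is of a different nature. Already in the plane, universal solvability of polynomials of degree six cannot be expressed by finitely many polynomial inequalities. In high dimension it cannot be expressed by countably many, and we determine its exact descriptive complexity. The difficulty in both proofs is that existence must be established for *all* boundary data. We use a term linear in the velocity to make the order of oscillations matter, and so to exclude optimal oscillations outside a prescribed set.

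Several ingredients are borrowed. The scalar proof combines Smirnov's comparison curve with Miele's use of Green's formula [16] and with subanalytic stratification, as in Sussmann's work on planar time optimal control [23]. Lemma 2 is a form of Goh's condition [11]. Lemma 3 uses the Baire category method [4] in the form based on points of continuity [13]. The simulation of machines by piecewise affine maps, and by infinitely many switchings in finite time, goes back to works such as [2, 14]. Algebraic unsolvability was introduced by Arnold [1] for the stability of equilibria, a problem recently proved undecidable [15, 21].

We write $r_+=\max(r,0)$. The convex envelope of $L$ in $u$ is $L^{**}$, and the corresponding integral is $J^{**}$. The set of polynomials $L(t,x,u)$ of degree at most $d$, with $x,u\in\mathbb R^n$, that satisfy (2) and are universally solvable is denoted by $\mathcal U(n,d)$. It is a subset of a finite-dimensional space of coefficients. We often use the fact that the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

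## 2 Main results and examples

Let $n=1$ and put $\mathcal D=\{L^{**}<L\}$. Near each point of this open set,

$$L^{**}(t,x,u)=q(t,x)+p(t,x)u .$$

At points near which $p$ and $q$ are of class $C^2$, define

$$\Omega(t,x,u)=q_x-p_t .$$

Let $u_-<u<u_+$ be the velocities nearest to $u$ at which $L=L^{**}$. If $L$ is of class $C^1$, then the nonnegative function $L-q-pu$ has zero gradient at $(t,x,u_\pm)$. Omitting the arguments $(t,x)$, we get

$$(u_+-u_-)\,\Omega=L_x(u_-)u_+-L_x(u_+)u_-+L_t(u_-)-L_t(u_+). \tag{3}$$

In the autonomous case, the condition of [22, Theorem 1] is thus $\Omega\neq0$.

A *turnpike* is an analytic function $\gamma$ on an open interval such that $(t,\gamma(t),\dot\gamma(t))\in\mathcal D$ and, for some $\delta>0$, the expression below is defined and satisfies

$$(x-\gamma(t))\,\Omega(t,x,\dot\gamma(t))>0\quad\text{whenever }0<|x-\gamma(t)|<\delta .$$

**Theorem 1** *Let $n=1$, and let $L$ be continuous and subanalytic (for example, real analytic) and satisfy (2). The following are equivalent:*

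1. *$L$ is universally solvable;*
2. *problem (1) has a solution for a dense set of data $(a,b,A,B)$;*
3. *$L$ has no turnpike.*

*Moreover, $\mathcal U(1,d)$ is a semialgebraic set, and a description of it by polynomial inequalities with integer coefficients can be computed from $d$.*

**Theorem 2** *If $n\ge2$ and $d\ge6$, then $\mathcal U(n,d)$ is not semialgebraic. Neither is the set of its autonomous elements.*

Consider any criterion built from polynomial inequalities between finitely many derivatives of $L$ and $L^{**}$, with quantifiers over points and velocities. By the Tarski–Seidenberg theorem it defines a semialgebraic set of polynomials. An exact criterion of this kind therefore exists for polynomials of each degree if and only if $n=1$.

**Theorem 3** *The set $\mathcal U(n,d)$ is coanalytic for all $n$ and $d$. There are $n_0$ and a polynomial $L_\lambda(x,u)$ with integer coefficients in $\lambda\in\mathbb R^2$ and $x,u\in\mathbb R^{n_0}$, satisfying (2) for each $\lambda$, such that*

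1. *the set of $\lambda$ for which $L_\lambda$ is universally solvable is complete coanalytic;*
2. *the set of integers $e\ge0$ for which $L_{(0,2^{-e})}$ is universally solvable is $\Pi^1_1$-complete.*

*Consequently, for all sufficiently large $n$ and $d$, the set $\mathcal U(n,d)$ is complete coanalytic and not Borel, and no algorithm decides whether a polynomial with rational coefficients belongs to it.*

The Lagrangians in Theorems 2 and 3 have a whole sphere of contact points. These theorems do not settle the vector problem under the two-point hypothesis of [22].

We illustrate Theorem 1. If $L$ is autonomous, then $\Omega=q'(x)$ and turnpikes are constant. So $L$ is universally solvable exactly when $L^{**}(x,0)=L(x,0)$ at every strict local minimum point of $L^{**}(\cdot,0)$. Sufficient conditions of this form are given in [5].

For analytic $\gamma$ and any integer $k\ge1$, the Lagrangian

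$$L=(u^2-1)^2+(x-\gamma(t))^{2k}$$

has $\Omega=2k(x-\gamma(t))^{2k-1}$. It is universally solvable exactly when $|\dot\gamma|\ge1$ everywhere.

Subanalyticity cannot be replaced by smoothness. Let $f\ge0$ be smooth and vanish exactly on the Cantor set, with one critical point in each bounded gap and none in the unbounded ones. Then $(u^2-1)^2+f(x)$ has no turnpike, but (1) has no solution for $A=B=0$.

## 3 Reduction to the convexified problem

We recall some classical consequences of continuity and (2); see [7]. The function $L^{**}$ is continuous and satisfies (2). At each point it is a convex combination $\sum\lambda_iL(t,x,u_i)$ of at most $n+1$ terms, where $\sum\lambda_iu_i=u$ and the $u_i$ are locally bounded. For fixed boundary data, the sublevel sets of $J^{**}$ are compact in the uniform topology.

The minimizers of $J^{**}$ are called *relaxed minimizers*. The *sliding set* of a curve is

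$$\Sigma=\{t: L^{**}(t,x,\dot x)<L(t,x,\dot x)\}.$$

Two elementary remarks will be useful.

*Localization.* If the data stay bounded and $|B-A|\le C(b-a)$, then relaxed minimizers have length $O(b-a)$. This follows from (2) by comparison with the affine curve.

*Gluing.* Let $J^{**}(x)<\infty$. Replace $x$ on countably many disjoint closed intervals $I_k$ by curves $x_k$ with the same endpoints and with $J(x_k)\le J^{**}(x|_{I_k})+|I_k|$. By (2), $\sum\int|\dot x_k|<\infty$, so the new curve is absolutely continuous.

**Lemma 1** *We have $\inf J=\min J^{**}$. Hence the solutions of (1) are the relaxed minimizers with null sliding set.*

*Proof.* Let $x$ be a relaxed minimizer and $0<\varepsilon<1$. Almost every $t_0$ is a point of differentiability of $x$ and a Lebesgue point of $L^{**}(t,x,\dot x)$. Take $\lambda_i,u_i$ as above at $(t_0,x(t_0),\dot x(t_0))$. A broken line with velocities $u_i+o(1)$, used for times $\lambda_ih$, joins $x(t_0)$ to $x(t_0+h)$. For small $h$ its cost is at most $J^{**}(x|_{[t_0,t_0+h]})+\varepsilon h$. Vitali's covering theorem and gluing give a curve of cost at most $J^{**}(x)+\varepsilon(b-a)$. □

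**Lemma 2** *Let $0\le\nu\in L^2(a,b)$. Let $\mathcal A(t,\zeta)\in\mathbb R^2$ and $U(t,\zeta)$ be polynomials in $\zeta\in\mathbb R^2$ with coefficients continuous on $[a,b]$. Suppose that $\zeta(\cdot)$ minimizes*

$$\int_a^b\Big((\nu+|\dot\zeta|^2-1)_+^2+\mathcal A(t,\zeta)\cdot\dot\zeta+U(t,\zeta)\Big)dt$$

*with fixed endpoints. Then $\operatorname{curl}_\zeta\mathcal A(t,\zeta(t))=0$ almost everywhere on $\{\nu+|\dot\zeta|^2<1\}$.*

*Proof.* Fix $\delta>0$ and a density point $t_0$ of $K=\{\nu+|\dot\zeta|^2\le1-\delta\}$. Put $m(t)=|K\cap[t_0,t]|$ and $\ell=m(t_0+h)$. Let $\Gamma:[0,1]\to\mathbb R^2$ be a smooth loop based at the origin, with signed area $S$. Define $\varphi=\ell\,\Gamma(m/\ell)$ on $[t_0,t_0+h]$ and $\varphi=0$ elsewhere.

The derivative $\dot\varphi$ is bounded and vanishes almost everywhere off $K$. For small $|\varepsilon|$, passing to $\zeta+\varepsilon\varphi$ therefore leaves the first term of the integral unchanged. The other terms give a polynomial in $\varepsilon$ whose coefficient of $\varepsilon^2$ must be nonnegative. This coefficient equals

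$$\int (D_\zeta\mathcal A\,\varphi)\cdot\dot\varphi\,dt+O(h^2)\int_{t_0}^{t_0+h}(1+|\dot\zeta|)\,dt
=\ell^2S\operatorname{curl}_\zeta\mathcal A(t_0,\zeta(t_0))+o(h^2).$$

Since $\ell/h\to1$ and $S$ can have either sign, the curl vanishes. □

**Lemma 3** *Put $\Delta(x)=\int_a^b\min\{1,(L-L^{**})(t,x,\dot x)\}\,dt$. Then $L$ is universally solvable if and only if, for all data and every $\varepsilon>0$, some relaxed minimizer satisfies $\Delta(x)<\varepsilon$.*

*Proof.* Necessity follows from Lemma 1. For sufficiency, fix the data and let $\mathcal M$ be the compact set of relaxed minimizers. The map $x\mapsto\dot x$ from $\mathcal M$ to $L^1$ is a pointwise limit of continuous maps, namely the derivatives of piecewise affine interpolants. By Baire's theorem it has a point of continuity $\bar x$.

Divide $[a,b]$ into $k$ equal parts. On each part replace $\bar x$ by a relaxed minimizer with the same endpoints and with $\Delta<k^{-2}$. This gives $x_k\in\mathcal M$ with $\Delta(x_k)<1/k$. Equicontinuity of $\mathcal M$ implies $x_k\to\bar x$ uniformly. Hence $\dot x_k\to\dot{\bar x}$ in $L^1$, and $\Delta(\bar x)=0$. □

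## 4 Proof of Theorem 1

A *box* is a bounded product $U\times I$, with closure in $\mathcal D$, of an open rectangle in the $(t,x)$-plane and an open interval of velocities. Countably many boxes cover $\mathcal D$. For a fixed box, $p,q,u_\pm$ are bounded subanalytic functions on $U$, and $p,q$ are continuous. They satisfy

$$L^{**}(t,x,u)\ge q+pu\quad(u\in\mathbb R),\qquad L(t,x,u_\pm)=q+pu_\pm , \tag{4}$$

with equality in the first relation for $u\in I$.

We use two facts of subanalytic geometry.

*Cell decomposition* [8]. Apart from finitely many vertical segments, $U$ is a finite union of analytic graphs $x=\gamma(t)$, which we call *walls*, and open bands between them. On each band, $p,q,u_\pm$ are analytic and $\Omega$ is positive, negative or identically zero.

*Puiseux's theorem with parameters* [18]. Let $f$ be a bounded subanalytic function on $U$ and $x=\gamma(t)$ an analytic arc in $U$. For each $t_0$ outside a countable set there is an integer $m\ge1$ such that both functions $f(t,\gamma(t)\pm y^m)$, $y>0$, extend analytically to a neighbourhood of $(t_0,0)$.

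**Lemma 4** *Let $\gamma$ be a wall, or a turnpike with $(t,\gamma,\dot\gamma)$ in the box. For $t_0$ outside a countable set, there is a continuous function $G$ near $(t_0,\gamma(t_0))$ with $G=0$ on $\gamma$ and $G_x=\Omega$ off $\gamma$. For curves in this neighbourhood,*

$$J^{**}(x)=C+\int G(t,x)\,dt+\int\big(L^{**}(t,x,\dot x)-q-p\dot x\big)dt, \tag{5}$$

*where $C$ depends only on the endpoints.*

*On each side of $\gamma$, the functions $u_\pm$ extend continuously up to $\gamma$. On each side, either $G\equiv0$, or $G$ has constant sign and $|G|$ is comparable to $|x-\gamma(t)|^r$ for some $r>0$.*

*Formula (5) also holds near any point $(t_0,x_0)$ of a band, with $G=\int_{x_0}^x\Omega$.*

*Proof.* Apply Puiseux's theorem to $p,q,u_\pm$, and put

$$S(t,x)=\int_{\gamma(t)}^x p(t,\xi)\,d\xi .$$

The function $p(t,\gamma(t)+\xi)$ and its derivative in $t$ are continuous, so $S$ is of class $C^1$. Let $F=q-S_t$ and $G(t,x)=F(t,x)-F(t,\gamma(t))$. Then $G_x=\Omega$ off $\gamma$, and

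$$q+p\dot x=\frac{d}{dt}S(t,x)+F(t,x),$$

which gives (5).

The functions $G(t,\gamma(t)\pm y^m)$ are analytic and vanish at $y=0$. Away from a discrete set of values of $t$, each is either zero or a power of $y$ times a nonvanishing function. In a band, use the same definition of $S$ with $\gamma\equiv x_0$. □

*Proof of Theorem 1.* Statement 1 trivially implies statement 2.

**Statement 2 implies statement 3.** Let $\gamma$ be a turnpike. Choose a box containing a piece of it and a time $t_0$ as in Lemma 4. Take $\eta>0$ such that $[\dot\gamma(t)-\eta,\dot\gamma(t)+\eta]\subset I$ for $t$ near $t_0$. Consider the open set of data with $a<b$ close to $t_0$ and

$$|A-\gamma(a)|<\eta(b-a)/3,\qquad |B-\gamma(b)|<\eta(b-a)/3 .$$

By localization, (5) applies to every relaxed minimizer $x$.

Let $\phi(t)$ be $\eta$ times the distance from $t$ to the middle third of $[a,b]$. Let $\tilde x(t)$ be the point of $[\gamma(t)-\phi(t),\gamma(t)+\phi(t)]$ nearest to $x(t)$. The curve $\tilde x$ has the same endpoints as $x$. On $\{\tilde x\neq x\}$ its velocity lies in $I$, and $G(t,\tilde x)<G(t,x)$. By (4) and (5), minimality forces $\tilde x=x$.

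Thus every relaxed minimizer follows $\gamma$ on the middle third, and slides there. By Lemma 1, problem (1) has no solution for these data.

**Statement 3 implies statement 1.** Let $x$ be a relaxed minimizer with sliding set $\Sigma$. For almost every $t_0\in\Sigma$, the derivative $\dot x(t_0)$ exists, the point $(t_0,x(t_0),\dot x(t_0))$ lies in one of our countably many boxes, and one of the following holds:

- $(t_0,x(t_0))$ lies in a band;
- $(t_0,x(t_0))$ lies on a wall $\gamma$, Lemma 4 applies, and $t_0$ is a density point of $\{x=\gamma\}$.

Let $h\downarrow0$, requiring $x(t_0+h)=\gamma(t_0+h)$ in the second case. On $[t_0,t_0+h]$ let $\ell$ be the chord of $x$ in the first case and $\gamma$ in the second. Then $\ell$ has the same endpoints as $x$, and uniformly

$$|x-\ell|=o(h),\qquad \dot\ell\to\dot x(t_0)\in I .$$

By a *tent* over an interval we mean $\eta$ times the distance to its complement. Here $\eta>0$ is fixed so small that adding or subtracting a tent keeps the velocity of $\ell$ in $I$.

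Suppose the point lies in a band where $\Omega\ne0$, and let $\Omega_0$ be the value of $\Omega$ at the point. Add to $\ell$ the tent over $[t_0,t_0+h]$, with sign opposite to that of $\Omega_0$. By (4) and (5), the resulting curve satisfies

$$J^{**}(\tilde x)-J^{**}(x)\le-|\Omega_0|\eta h^2/4+o(h^2)<0,$$

which is impossible.

Suppose the point lies on a wall and $G<0$ on at least one side. If $G<0$ above the wall, add a tent over the first half of the interval. If $G<0$ below it, subtract a tent over the second half. Summing over the exponents $r$ of the sides where $G<0$, we get, with a constant $c>0$,

$$\int G(t,\tilde x)\,dt\le-c\sum h^{r+1},\qquad \int G(t,x)\,dt\ge-\sum o(h^{r+1}).$$

This again contradicts minimality.

If $G>0$ on both sides of a wall, then $\Omega$ is positive in the upper band and negative in the lower one. A piece of the wall is then a turnpike, contrary to the hypothesis.

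In the remaining cases $G\ge0$ near the point, and $G\equiv0$ on one side of $\ell$, say the upper one. On that side $u_\pm$ are continuous up to $\ell$, and $u_-\le\inf I<\dot\ell<\sup I\le u_+$. By Peano's theorem, solve $\dot y=u_+(t,y)$ forward from the left endpoint, and $\dot y=u_-(t,y)$ backward from the right endpoint. Both solutions lie strictly above $\ell$ except at their starting points, so they cross.

Follow the first solution up to a crossing and the second afterwards. Along this curve $\tilde x$ we have $G=0$ and $L=q+p\dot{\tilde x}$. By (5), $J(\tilde x)\le J^{**}(x)$ on $[t_0,t_0+h]$.

By Vitali's theorem, disjoint intervals of this kind cover almost all of $\Sigma$. Gluing gives a curve with $J\le J^{**}(x)$, which solves (1).

**The polynomial case.** Condition (2) and the graphs of $L^{**}$ and $\Omega$ are given by first-order formulas over the ordered field of reals, with the coefficients of $L$ as free variables. So is the following statement:

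> There is a box $I_1\times I_2\times I$ such that for each $t\in I_1$ some point $\gamma(t)\in I_2$ satisfies $(x-\gamma(t))\Omega(t,x,u)>0$ for all $x\in I_2\setminus\{\gamma(t)\}$ and $u\in I$, and the function $\gamma$ so defined is differentiable with $\dot\gamma\in I$.

The point $\gamma(t)$ is unique. Hence $\gamma$ is semialgebraic, and so analytic on a subinterval. The statement is therefore equivalent to the existence of a turnpike. Tarski's elimination of quantifiers completes the proof. □

## 5 Proof of Theorem 2

Adding the squares of further velocity components does not affect solvability, so we take $n=2$. Identify the plane with $\mathbb C$ and write $x=x_1+ix_2=re^{i\theta}$. For $0<s<1$, $c>0$ and $\varepsilon>0$ put

$$\xi(x)=(x_1+ix_2)^2(x_1+isx_2)^2,\qquad V(x)=|\xi(x)|+\varepsilon r^4(c-\cos^2\theta),$$

$$L_{s,c,\varepsilon}(x,u)=(|u|^2-1)^2-\xi(x)\cdot u+V(x)+|x|^6 .$$

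Since $|\xi|=(x_1^2+x_2^2)(x_1^2+s^2x_2^2)$, this is a polynomial of degree six whose coefficients are polynomials in $(s,c,\varepsilon)$. It satisfies (2) because $|\xi||u|\le|u|^4/4+C|x|^{16/3}$.

The convex envelope is obtained by replacing the first term by $(|u|^2-1)_+^2$, so $\Sigma=\{|\dot x|<1\}$. We shall use the inequality

$$(|u|^2-1)_+^2-v\cdot u\ge-|v|-|v|^2/4 . \tag{6}$$

The direction of $\xi$ is $e^{i(\theta+\Theta(\theta))}$, where

$$\Theta(\theta)=\theta+2\arg(\cos\theta+is\sin\theta),\qquad \Theta'>0 .$$

For $0\le\theta<\pi/2$ and $\mu=\tan^2\theta$,

$$e^{i\Theta}=\frac{1-(s^2+2s)\mu+i\sqrt\mu\,(1+2s-s^2\mu)}{\sqrt{1+\mu}\,(1+s^2\mu)} . \tag{7}$$

Thus $\sin\Theta$ has six simple zeros on the circle. They are $0$ and $\pm\theta_*$ modulo $\pi$, where $0<\theta_*<\pi/2$ and

$$\tan^2\theta_*=\mu_*=(1+2s)/s^2 .$$

Between consecutive zeros, the integral curves of $\xi$ are the dilates of

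$$r=\rho(\theta)=\exp\int\cot\Theta\,d\theta .$$

At each end $\theta_j$ of the interval, $\rho$ vanishes like $|\theta-\theta_j|^{1/\Theta'(\theta_j)}$. These curves are therefore loops of finite length based at the origin, with element of length $\rho\,d\theta/|\sin\Theta|$.

Put $w=\rho^5/|\sin\Theta|$, and let $R(s)$ be the mean of $\cos^2\theta$ on $(0,\theta_*)$ with weight $w$. By symmetry the mean is the same on all four intervals adjacent to the $x_1$-axis. On the other two it is smaller, since there $\cos^2\theta<\cos^2\theta_*$.

**Lemma 5** *If $c<R(s)$, then $L_{s,c,\varepsilon}$ is universally solvable for all sufficiently small $\varepsilon$. If $c>R(s)$, it fails to be universally solvable for all sufficiently small $\varepsilon$.*

*Proof.* Let $c<R(s)$, and take $\varepsilon$ so small that $V>0$ off the origin. Traverse the loop over $(0,\theta_*)$ at unit speed in the direction of $\xi$. Then

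$$\int(V-\xi\cdot\dot x)\,dt=\varepsilon\int_0^{\theta_*}(c-\cos^2\theta)\,w\,d\theta<0 .$$

Its dilate of length $h$ thus costs at most $-\kappa h^5$ for small $h$, with $\kappa>0$.

Let $x$ be a relaxed minimizer for arbitrary data, and put $U=V+|x|^6$. Since $\dot x\in L^4$, the Euler–Lagrange equation holds. It says that $P=4(|\dot x|^2-1)_+\dot x$ is absolutely continuous and

$$\dot P=\nabla U+(D\xi-D\xi^T)\dot x .$$

Almost everywhere on $\Sigma$ we have $P=\dot P=0$, and $\operatorname{curl}\xi=0$ by Lemma 2. Hence $\nabla U=0$ there. Since $x\cdot\nabla U=4V+6|x|^6$, it follows that $x=0$ almost everywhere on $\Sigma$.

Suppose $|\Sigma|>0$. Choose a density point $t_0$ of $\{x=0\}$ at which $x$ is differentiable, and let $h\downarrow0$ with $x(t_0+h)=0$. On $[t_0,t_0+h]$ we have $|x|=o(h)$, so by (6) the relaxed cost is at least $-o(h^5)$. The loop above is cheaper, a contradiction. So $\Sigma$ is null and $x$ solves (1).

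Now let $c>R(s)$. Put $f=c-\cos^2\theta$ and $\Lambda\psi=5\psi\cos\Theta+\psi'\sin\Theta$. We construct a periodic $C^1$ function $\psi$ with

$$f+\Lambda\psi>0 . \tag{8}$$

On each of the six intervals $w\Lambda\psi=\pm(\rho^5\psi)'$, and so $\int w\Lambda\psi=0$. The function $f_0=f+\Lambda(\cos\Theta)$ therefore has positive weighted integral on each interval. It is also positive near the six zeros, at which it equals $f+5$.

Choose a continuous $f_1>0$ that agrees with $f_0$ near the zeros and has the same six weighted integrals. On the interval starting at $\theta_j$ put

$$\psi_1=\rho^{-5}\int_{\theta_j}^\theta\frac{\rho^5(f_1-f_0)}{\sin\Theta}\,d\theta .$$

This function vanishes near both ends and satisfies $\Lambda\psi_1=f_1-f_0$. Hence $\psi=\cos\Theta+\psi_1$ satisfies (8).

Let $\Psi=r^5\psi(\theta)$ and $v=\xi-\varepsilon\nabla\Psi$. The derivative of $\Psi$ in the direction $\xi/|\xi|$ is $r^4\Lambda\psi$. For small $\varepsilon$ and some $\kappa>0$,

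$$V-|v|=\varepsilon r^4(f+\Lambda\psi)+O(\varepsilon^2r^4)\ge\kappa\varepsilon r^4 .$$

By (6),

$$L^{**}(x,u)+\varepsilon\nabla\Psi(x)\cdot u\ge V-|v|-|v|^2/4>0$$

for small $x\ne0$ and all $u$. Take $A=B=0$ and $b-a$ small. By localization, the only relaxed minimizer is $x\equiv0$. It slides, so (1) has no solution. □

**Lemma 6** *As $s\downarrow0$,*

$$\frac1{R(s)}=6+\frac{32}{5\pi}+\frac{64}{\pi}\,s\log s+O(s).$$

*Proof.* By (7),

$$\cot\Theta\,d\theta=\frac{1-(s^2+2s)\mu}{2\mu(1+\mu)(1+2s-s^2\mu)}\,d\mu .$$

Put $\beta=5s/(1+2s)$. The residues at $0$, $\mu_*$ and $-1$ are $1/2-\beta/5$, $\beta/5$ and $-1/2$. Up to a constant factor,

$$\rho^5=\mu^{5/2-\beta}(1-\mu/\mu_*)^\beta(1+\mu)^{-5/2}.$$

Since $\cos^2\theta=1/(1+\mu)$, formula (7) gives $R=I_4/I_3$, where

$$I_j=\int_0^{\mu_*}\mu^{3/2-\beta}(1-\mu/\mu_*)^{\beta-1}(1+s^2\mu)(1+\mu)^{-j}\,d\mu .$$

On $[0,\mu_*/2]$ the product of the two middle factors is $1+O(s^2\mu)$. Replacing it by $1$ and extending the integral to infinity both cause errors $O(s)$. This part of $I_j$ is thus $\mathrm B(5/2,j-5/2)+O(s)$, where $\mathrm B$ is Euler's beta function. Its values are $3\pi/8$ for $j=3$ and $\pi/16$ for $j=4$.

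After the substitution $\mu=\mu_*\tau$, the other part is

$$\mu_*^{5/2-\beta-j}\int_{1/2}^1\phi(\tau)(1-\tau)^{\beta-1}d\tau=\mu_*^{5/2-\beta-j}\big(2/\beta+O(1)\big),$$

because $\phi(\tau)=\tau^{3/2-\beta}(1+(1+2s)\tau)(\tau+1/\mu_*)^{-j}$ is uniformly Lipschitz and $\phi(1)=2+O(s)$.

Finally, $\mu_*^{-1/2}=s+O(s^2)$ and $\mu_*^{-\beta}=1+10s\log s+O(s)$. Therefore

$$I_3=\frac{3\pi}8+\frac25+4s\log s+O(s),\qquad I_4=\frac\pi{16}+O(s).\quad\square$$

*Proof of Theorem 2.* By Lemma 5, $R(s)$ is the supremum of those $c$ for which $L_{s,c,\varepsilon}$ is universally solvable for all sufficiently small $\varepsilon$. If either set in the theorem were semialgebraic, $R$ would be a semialgebraic function. Then $1/R$ would have a Puiseux expansion at $s=0$, contrary to Lemma 6. □

## 6 Proof of Theorem 3

**Lemma 7** *The set $\mathcal U(n,d)$ is coanalytic.*

*Proof.* We use the Arsenin–Kunugui theorem [12, Theorem 18.18]: a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection.

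Rescale time so that all curves belong to $C([0,1],\mathbb R^n)$. The polynomials satisfying (2) form a semialgebraic set, and $J^{**}$ and $\Delta$ are Borel functions of the coefficients, the data and the absolutely continuous curve. Since the sublevel sets of $J^{**}$ are compact, $\min J^{**}$ is a Borel function of the coefficients and the data. Hence the condition that $x$ is a relaxed minimizer with $\Delta(x)<1/k$ defines a Borel set.

Each section of this set is the intersection of the compact set $\mathcal M$ of relaxed minimizers with an open subset of $W^{1,1}$. Such an open set is a countable union of closed balls. Each ball meets $\mathcal M$ in a compact set, by lower semicontinuity of the total variation. So the projection is Borel.

By Lemma 3, $L$ belongs to $\mathcal U(n,d)$ exactly when a Borel condition holds for all $(a,b,A,B)$. □

The next lemma reduces universal solvability to the existence of loops for a differential system. Let $N$ be a positive integer, and let $E(\alpha,z,v)$ be a vector-valued polynomial, affine in $v$, with $\alpha\in\mathbb R$. An *$\alpha$-loop* is a Lipschitz curve $z:[0,T]\to\mathbb R^m$, $T>0$, such that $z(0)=z(T)=0$ and, almost everywhere,

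$$E(\alpha,z,\dot z)=0,\qquad|\dot z|^2=N .$$

**Lemma 8** *Assume that*

1. *$E(\alpha,0,0)=0$ for all $\alpha$;*
2. *for any absolutely continuous $\alpha(\cdot)$ and $z(\cdot)$, we have $z=0$ almost everywhere on the set where $E(\alpha,z,\dot z)=0$ and $|\dot z|^2<N$.*

*Then the polynomial (9) below satisfies (2). It is universally solvable if and only if, for every $\alpha\in\mathbb R$, there are $\alpha$-loops of every duration.*

*Proof.* Write $E=E_0(\alpha,z)+E_1(\alpha,z)v$, and let $D(\alpha,z)$ be one plus the sum of the squares of the entries of $E_0$ and $E_1$. The state is $X=(\alpha,z,\zeta,y,w,w_0)$, where $\zeta\in\mathbb R^2$, $w_0\in\mathbb R$, and $y,w$ have as many components as $E$. Put

$$W=|\zeta|^2+|y|^2+|w|^2+w_0^2,\qquad M=\zeta_2W,$$

$$Y=D(\dot y-w)-E(\alpha,z,\dot z),\qquad p=\dot\alpha-w_0,\qquad s=\big(|\dot z|^2/N+|\dot\zeta|^2\big)^{1/2},$$

$$L=(s^2-1)^2+M\dot\zeta_1+M^2+(1+\zeta_2^2)W+|Y|^2+p^2+|\dot w|^2+\dot w_0^2 . \tag{9}$$

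For fixed $X$, replacing $\dot y$ by $Y$ is an invertible affine change of the velocity variables. Hence $L^{**}$ is obtained by replacing the first term by $(s^2-1)_+^2$, and $\Sigma=\{s<1\}$. We have

$$|M\dot\zeta_1|\le|M|+|M|(s-1)_+\le\tfrac12\big((1+\zeta_2^2)W+M^2+(s^2-1)_+^2\big).$$

It follows that

$$L^{**}\ge\tfrac12(s^2-1)_+^2+\tfrac12W+|Y|^2+p^2+|\dot w|^2+\dot w_0^2 . \tag{10}$$

Since $|\dot y|\le|Y|+|w|+C(1+|\dot z|)$ and $|\dot\alpha|\le|p|+|w_0|$, this gives $L\ge c|\dot X|^2-C$. So (2) holds.

By (9) and (10), a curve has $J=0$ exactly when $W\equiv0$, $\alpha$ is constant, and $E=0$, $|\dot z|^2=N$ almost everywhere. For $A=B=(\alpha,0,\dots,0)$, the constant curve has $J^{**}=0$. A solution of (1) with these data therefore gives an $\alpha$-loop of duration $b-a$. This proves necessity.

Conversely, assume that the loops exist. Let $X$ be a relaxed minimizer for arbitrary data.

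*Step 1: where sliding can occur.* Apply Lemma 2 to $\zeta$, keeping the other components fixed, with $\mathcal A=(M,0)$. Its curl is $-(W+2\zeta_2^2)$. Thus $W=0$ almost everywhere on $\Sigma$.

We have $\dot X\in L^2$, so we can write the Euler–Lagrange equations for $w$, $w_0$ and $\alpha$. They say that $\dot w$, $\dot w_0$ and $p$ are absolutely continuous and

$$\ddot w=-DY+\Phi w,\qquad \ddot w_0=-p+\Phi w_0,\qquad \dot p=Y\cdot\partial_\alpha Y, \tag{11}$$

where $\Phi=\zeta_2\dot\zeta_1+2\zeta_2^2W+1+\zeta_2^2$.

Almost everywhere on $\Sigma$, the functions $w,w_0,y$ vanish, and hence so do $\ddot w,\ddot w_0,\dot y$. By (11), $Y=0$ and $p=0$ there. Then $E=0$, and assumption 2 gives $z=0$. So $\Sigma$ is contained, up to a null set, in the closed set

$$Z=\{t: z=0,\ W=0,\ p=0\}.$$

*Step 2: nearby times in $Z$ are joined at zero cost.* Let $t_1<t_2$ belong to $Z$. Put $\delta=t_2-t_1$, and let $j\ge0$ be the relaxed cost of $X$ on $[t_1,t_2]$. Since $\partial_\alpha Y\in L^2(a,b)$, relations (10) and (11) and the Cauchy–Schwarz inequality give

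$$|p|+|w_0|\le C\sqrt j\quad\text{on }[t_1,t_2],$$

with $C$ independent of $t_1,t_2$. Hence $|\alpha(t_2)-\alpha(t_1)|\le C\delta\sqrt j$.

Compare $X$ with the curve on which $\alpha$ is affine and all other components vanish. By assumption 1,

$$j\le|\alpha(t_2)-\alpha(t_1)|^2/\delta\le C^2\delta j .$$

If $\delta<C^{-2}$, we conclude that $j=0$ and $X(t_1)=X(t_2)$.

*Step 3: replacement.* Divide $[a,b]$ into finitely many closed intervals shorter than $C^{-2}$. In each one that contains at least two points of $Z$, replace $X$ between the first and the last of them by a loop with the corresponding value of $\alpha$. The new curve has $J=J^{**}(X)$, so it solves (1). □

We now construct $E$. Let $T_e^\chi$ be the set of finite sequences of nonnegative integers enumerated by the $e$-th Turing machine with oracle $\chi\in\{0,1\}^{\mathbb N}$. Counter machines simulate Turing machines [17]. So there is a fixed deterministic counter program, with integer inputs $e,l$ and two input streams of bits $\beta,\chi$, that halts exactly when

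$$\beta\text{ begins with }0^{m_1+1}1\cdots0^{m_l+1}1\ \text{ for some }(m_1,\dots,m_l)\in T_e^\chi . \tag{12}$$

Represent its configurations by points $\sigma\in[0,1]^k$ as follows.

- The first coordinate is a rational label of the current instruction. The second is the *type* of that instruction, $0$ or $1$. All instructions of the program have type $1$.
- A counter with value $j$ is stored as $\tau=2^{-j}$. An increment is $\tau'=\tau/2$, and the test for zero is $\tau=1$. A decrement is $\tau'=2\tau$, which is possible within $[0,1]$ only if $j\geq1$.
- A stream is stored as a number $\tau\in[0,1]$. Reading the bit $i$ is the transition $\tau'=2\tau-i$. The bits that can be read in succession are exactly those of a binary expansion of the initial value.
- No transition leaves the halting instruction.

Add three instructions $S_0,S_1,S_2$, of types $0,0,1$, with transitions

$$S_0\to S_0,\quad S_0\to S_1,\quad S_1\to S_2,\quad S_2\to S_1,\quad S_2\to\text{start of the program}.$$

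The transition $S_1\to S_2$ increments the counter $l$, and the other four change no register. Both transitions from $S_0$ require the registers to have their initial values. These are $\alpha^2/(1+\alpha^2)$ for the stream $\beta$, $\lambda_1$ for the stream $\chi$, $\lambda_2$ for the counter $e$, and $1$ for all other counters.

The transition relation is a finite union of algebraic sets. It is therefore given in $[0,1]^k\times[0,1]^k$ by one equation $Q(\lambda,\alpha,\sigma,\sigma')=0$ with integer coefficients. Let $c(\sigma)$ be $3$ plus the second coordinate of $\sigma$.

Let $z=(z_0,z_1,z_2)$, with indices modulo $3$, where

$$z_i=(\rho_i,v_i^1,\dots,v_i^k)\in\mathbb R\times(\mathbb R^2)^k .$$

If $\rho_i\ne0$, let $\sigma_i$ be the vector of squares of the first coordinates of $v_i^j/\rho_i$, $j=1,\dots,k$, and put $c_i=c(\sigma_i)$. Impose the following conditions for all $i,j$:

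(a) $\rho_0\rho_1\rho_2=0$ and $|v_i^j|^2=\rho_i^2$;

(b) $\rho_i\dot z_i=\dot\rho_iz_i$;

(c) if $\rho_i\rho_{i+1}\ne0$, then $Q(\lambda,\alpha,\sigma_i,\sigma_{i+1})=0$, $\dot\rho_i=-c_i$ and $\dot\rho_{i+1}=7-c_i$;

(d) if $\rho_i\ne0$, then $(7-c_i)(\dot\rho_i-\dot\rho_{i-1}-7)+(7+c_i)\dot\rho_{i+1}=0$.

Multiply the equations in (c) by a high power of $\rho_i\rho_{i+1}$, and the equation in (d) by a high power of $\rho_i$. Conditions (a)–(d) become a system $E=0$ that is affine in $\dot z$ and polynomial in all variables, including $\lambda$, with integer coefficients. It holds at $z=0$. Put $N=25(k+1)$.

We check assumption 2 of Lemma 8. At almost every time when (a)–(d) hold and $z\ne0$, there are two possibilities. If only one $\rho_i$ is nonzero, then (d) gives $\dot\rho_i=7$, and $|\dot z|^2=49(k+1)>N$. If two are nonzero, then (c) gives $|\dot z|^2=(3^2+4^2)(k+1)=N$. So the assumption holds.

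Conditions (a)–(d) are invariant under $z(t)\mapsto\kappa z(t/\kappa)$ for $\kappa\ne0$. One $\alpha$-loop therefore gives $\alpha$-loops of all durations.

**Lemma 9** *An $\alpha$-loop exists if and only if there is an infinite sequence of transitions that starts at $S_0$ and enters the program.*

*Proof.* To a two-sided infinite sequence of transitions $\sigma^j\to\sigma^{j+1}$, $j\in\mathbb Z$, attach positive scales $r_j$ by

$$r_{j+1}=r_j\,\frac{7-c(\sigma^j)}{c(\sigma^j)} . \tag{13}$$

The scale is multiplied by $4/3$ at $S_0$, is unchanged by a turn of the cycle $S_1\to S_2\to S_1$, and is multiplied by $3/4$ at each step of the program. Hence $\sum r_j<\infty$ exactly when the sequence stays at $S_0$ for all large negative $j$ and in the program for all large positive $j$. It remains to show that a loop exists if and only if a sequence with summable scales does.

Given such a sequence, choose vectors $\hat\sigma^j=(1,v^1,\dots,v^k)$ with unit $v^1,\dots,v^k$ representing $\sigma^j$. On the $j$-th time segment put

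$$z_j=(r_j-c(\sigma^j)\tau)\hat\sigma^j,\qquad z_{j+1}=(7-c(\sigma^j))\tau\,\hat\sigma^{j+1},\qquad z_{j+2}=0,$$

for $0\le\tau\le r_j/c(\sigma^j)$. These segments satisfy (a)–(d) and $|\dot z|^2=N$. They fit together by (13). Their total duration is finite and $z\to0$ at both ends, so they form a loop.

Conversely, take a loop and a component $(t_1,t_2)$ of $\{z\neq0\}$. Since $|\dot z|^2=N$, the open set where exactly two $\rho_i$ are nonzero has full measure in $(t_1,t_2)$. On a component of this set, the nonzero pair $\rho_i,\rho_{i+1}$ is fixed, and $\sigma_i,\sigma_{i+1}$ are constant by (b). By (c), $\rho_i$ decreases and $\rho_{i+1}$ increases at a constant rate.

At each end of the component one of these two affine functions vanishes. So each vanishes at exactly one end, and they have the same sign inside. In particular $z\ne0$ at both ends, and the length of the component is comparable to $|z|$ on it.

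The components therefore cannot accumulate inside $(t_1,t_2)$. As they have full measure, they form a two-sided infinite sequence of adjacent intervals. Adjacent intervals share the sign and the configuration at their common end. Replacing $z(t)$ by $-z(-t)$ if necessary, we may assume that the sign is positive. We obtain a two-sided sequence of transitions with scales satisfying (13) and $\sum r_j\le4(t_2-t_1)$. □

*Proof of Theorem 3.* The first assertion is Lemma 7. Let $L_\lambda$ be $N^2$ times the polynomial (9) for the system just constructed.

Suppose that $\lambda_1\in[0,1]$ has a unique binary expansion $\chi$ and that $\lambda_2=2^{-e}$. By Lemmas 8 and 9, $L_\lambda$ is universally solvable exactly when every number in $[0,1)$ has a binary expansion $\beta$ for which (12) fails for some $l\ge1$.

Call $(m_1,m_2,\dots)$ a *branch* if all its nonempty initial segments belong to $T_e^\chi$. If there is no branch, then (12) fails for some $l$, whatever $\beta$ is. If there is a branch, then

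$$\beta=0^{m_1+1}1\,0^{m_2+1}1\cdots$$

satisfies (12) for all $l$. This sequence is not eventually constant, so it is the only expansion of a number in $(0,1)$. Thus

$$L_\lambda\text{ is universally solvable}\iff T_e^\chi\text{ has no branch}. \tag{14}$$

Fix an effective enumeration of the finite sequences. For a tree $T$ on $\mathbb N$ with characteristic sequence $i_1,i_2,\dots$, let $\lambda_1(T)$ have the binary expansion $\chi=i_101\,i_201\cdots$. This expansion is unique, and $T\mapsto\lambda_1(T)$ is continuous. There is one index $e$ such that $T_e^\chi=T$ for all $T$.

By (14), we have a continuous reduction of the set of well-founded trees to the set in statement 1. The former is complete coanalytic [12], and the latter is coanalytic by Lemma 7. This proves statement 1.

For $\lambda_1=0$, the sets $T_e^\chi$ run effectively through all recursively enumerable sets of finite sequences. By Kleene's normal form theorem [20, Chapter 16], the indices of those without a branch form a $\Pi^1_1$-complete set. Together with (14), this proves statement 2.

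The conclusions extend to every $n\ge n_0$ by adding the squares of further velocity components. □
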